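# Privacy Signaling Games with Many Single-Bit Transmitters: A Tight $\sqrt{n\log n}$ Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a privacy signaling game in which $n$ transmitters hold independent copies of a correlated pair of bits, one public and one private. Each sends a single bit to a common receiver. The transmitters commit to their strategies and may share any secret key, but they see neither each other's data nor each other's messages. Utility is the mutual information about the public vector, and privacy is a sum of Hamming or logarithmic losses. We ask how far the Stackelberg payoff falls short of full disclosure with no leakage.

Suppose that the public bit is biased and helps in estimating the private one. Then the shortfall is $\Theta(\sqrt{n\ln n})$ for every fixed privacy weight, and also when leakage is forbidden. For a finite weight it equals $(1+o(1))\sqrt{Vn\ln n}$, where $V$ is the varentropy of the public bit, under log-loss and under Hamming loss with a uniform private bit. We also find the least key rate that makes the shortfall $o(n)$. The obstruction is the binary message alphabet: under Hamming loss, ternary messages and one key bit reduce the shortfall to at most one bit for every $n$.

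## I. Introduction

A service provider often collects one short report from each of many customers. The reported quantities are meant to be shared, but they are correlated with others that the customers wish to conceal. A customer acting alone must give up a fixed amount of useful information to obtain protection, so $n$ such customers give up $n$ times as much. They can do better by correlating their randomization. This paper determines how much better, when each report is one bit.

### A. Motivational Example

Consider $n$ houses with smart meters. In each house, a public bit records whether consumption is high, and a private bit records whether anybody is home. The meters can be loaded with a common secret, but they do not talk to each other.

If high and low consumption are equally likely, all meters can add the same secret bit to their readings. The supplier then learns the consumption pattern up to one complementation, and learns nothing about any single house. If high consumption is rarer, however slightly, a majority vote over a large neighborhood exposes the secret bit and hence every reading. We show that, when the readings help in estimating occupancy, no key and no single-bit encoders repair this at bounded cost.

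### B. Literature review

Strategic communication goes back to Crawford and Sobel [2], and its version with commitment to Kamenica and Gentzkow [3]. Kazıklı, Gezici and Yüksel [4] introduced a Gaussian privacy signaling game. Stavrou, Sarıtaş and Skoglund [1] studied the binary game with one single-bit transmitter, under a symmetry restriction on the encoder. They proposed random vectors and log-loss as extensions. We treat both, in the form where each coordinate keeps its own single-bit transmitter, and we impose no symmetry.

Protecting individual symbols is known to be cheap when one encoder sees the whole vector. Schieler and Cuff [5] showed that any unboundedly growing key forces asymptotically maximal distortion on an eavesdropper. The common-flip scheme above is their one-bit secrecy example [6]. Calmon et al. [7] hide symbols by disclosing a syndrome. The closest result to ours is due to Rassouli, Rosas and Gündüz [8, Proposition 3 and Corollary 1.2]. It gives a disclosure of at most $n$ bits that is independent of each of $n$ binary samples and withholds at most $\ln(n+1)$ nats. We prove that separate single-bit transmitters with biased samples cannot approach this.

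Separate senders with a hidden common key appear in private simultaneous message protocols [9] and in private sum computation [10]. There the receiver must compute a prescribed function, whereas our transmitters choose what to disclose.

Our upper bounds use Hayashi's soft-covering bound [11], whose second-order behavior was studied by Watanabe and Hayashi [12]. Our lower bound differentiates an entropy with respect to the source bias. This idea comes from threshold and area theorems in coding theory [13], [14].

### C. Contributions

Items (i)–(iii) assume a biased public bit that helps in estimating the private bit.

- **(i)** We prove a lower bound of order $\sqrt{n\ln n}$ on the shortfall. It holds for all keys and all stochastic single-bit encoders, including those that use the private bits (Theorem 1).
- **(ii)** We attain this order, even with exactly zero leakage. For a finite privacy weight, the constants match under log-loss and under Hamming loss with a uniform private bit (Theorem 2).
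- **(iii)** We determine the least key rate that gives a sublinear shortfall at a finite privacy weight (Theorem 3).
- **(iv)** Under Hamming loss, we construct ternary encoders with no leakage that withhold at most one bit in total (Theorem 4).

## II. Problem formulation and preliminaries

Logarithms are natural, and $h$ is the binary entropy function. We write $Z_{-i}$ for the vector $Z^n$ with coordinate $i$ removed.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$, where $X$ is private and $Y$ is public. As in [1], the values $(0,0),(0,1),(1,0),(1,1)$ have probabilities $a,b,c,d$. We take $Y$ nonconstant and label the bits so that
$$p\triangleq b+d\in(0,\tfrac12],\qquad \pi\triangleq c+d\le\tfrac12 .$$
Put $q=1-p$. The prior is fixed as $n\to\infty$.

A *strategy* consists of a finite-valued key $T$, independent of the sources, and encoders $P_i^e(z_i\mid x_i,y_i,t)$ with $z_i\in\{0,1\}$. Given the key and the sources, the encoders act independently. The receiver knows the strategy and observes $Z^n$, but not $T$. It outputs $\hat Y^n\in\{0,1\}^n$ and estimates $\hat X_1,\dots,\hat X_n$. The transmitters jointly maximize $J^e$ and the receiver maximizes $J^d$, where
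$$J^e=I(Y^n;\hat Y^n)+\rho\sum_i \mathbf E\,\ell(X_i,\hat X_i),\qquad J^d=I(Y^n;\hat Y^n)-\sum_i \mathbf E\,\ell(X_i,\hat X_i),$$
and $\rho>0$. The loss $\ell$ is either the Hamming loss or the log-loss $-\ln\hat X_i(X_i)$, for which $\hat X_i$ is a distribution on $\{0,1\}$. The case $n=1$ with Hamming loss is the game of [1].

Write $R(X\mid\cdot)$ for the Bayes risk. It is the least error probability under Hamming loss and the conditional entropy under log-loss. Define the *withheld information* and the *leakage* of a strategy by
$$W\triangleq H(Y^n\mid Z^n),\qquad \Lambda\triangleq\sum_i\big[R(X)-R(X_i\mid Z^n)\big].$$

In the Stackelberg game the transmitters commit first. By data processing, $\hat Y^n=Z^n$ together with the Bayes estimates is a best response. Every best response therefore gives
$$J^e=n\,[h(p)+\rho R(X)]-(W+\rho\Lambda).$$
The first term is the payoff of full disclosure with no leakage. The Stackelberg payoff falls short of it by
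$$D_n(\rho)\triangleq\min\,(W+\rho\Lambda).$$
We also put $D_n(\infty)\triangleq\min\{W:\Lambda=0\}$. The minima exist because every strategy is equivalent to a mixture of the finitely many deterministic ones.

## III. Main Results

**Assumption 1** (Conflict and bias). $R(X\mid Y)<R(X)$ and $p<\frac12$.

**Remark 1** (Comments on Assumption 1). Both excluded cases are easy. If $R(X\mid Y)=R(X)$, then $Z_i=Y_i$ gives $D_n=0$. If $p=\frac12$, let $Z_i=Y_i\oplus T$ for one uniform bit $T$. Then $Z^n$ is uniform given any one pair $(X_i,Y_i)$, so $\Lambda=0$ and $D_n\le\ln2$.

Under Hamming loss, the first condition reads $r<\pi$, where $r\triangleq\min\{a+d,b+c\}$. This is the complement of the condition under which the Nash and Stackelberg equilibria of [1] coincide.

Under Assumption 1, transmitters without a key have shortfall $nD_1(\rho)$, since $W$ and $\Lambda$ are then additive. Moreover $D_1(\rho)>0$, because a message that determines $Y$ must leak.

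Our constants come from the encoder $Z=Y\oplus K$, where $K\sim\mathrm{Bern}(u)$ is independent of $(X,Y)$. For $u\le\frac12$ its Hamming risk is $\min\{\pi,\ r+u(1-2r)\}$. Also $\mathrm{Cov}(X,Z)=(1-2u)\mathrm{Cov}(X,Y)$. Under Assumption 1 it therefore has zero leakage exactly when $u\in[u^*,1-u^*]$, where
$$u^*=\frac{\pi-r}{1-2r}\quad\text{(Hamming loss)},\qquad u^*=\frac12\quad\text{(log-loss)}.\tag{1}$$
Define
$$\omega\triangleq p+u^*(1-2p)\in(p,\tfrac12],\qquad C\triangleq\sqrt{pq}\,\Big(\ln\frac qp-\ln\frac{1-\omega}{\omega}\Big)>0,$$
$$U(u)\triangleq\mathrm{Var}\Big(\ln\frac{P(Z\mid K)}{P(Z)}\Big),\qquad V\triangleq U(\tfrac12)=pq\ln^2\frac qp .$$
Thus $V$ is the varentropy of $Y$, and $C=\sqrt V$ when $u^*=\frac12$.

We describe a general one-user encoder by its flip function $f(x,y)=P(Z\ne y\mid X=x,Y=y)$, and set
$$u(f)=\mathbf E f(X,Y),\qquad m(f)=\min\{u(f),1-u(f)\},\qquad \sigma(f)=\mathbf E|f(X,Y)-u(f)|,$$
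$$\lambda(f)=R(X)-R(X\mid Z),\qquad \zeta(f)=P(Z=1).$$
The quantity $\sigma$ measures how far the encoder is from adding independent noise.

**Lemma 1** (One transmitter). *Suppose that Assumption 1 holds.*

*(i) Every $f$ satisfies $H(Y\mid Z)\ge2p\,m(f)\ge p\,\sigma(f)$ and $\big|\mathbf E[f\mid Y=1]-\mathbf E[f\mid Y=0]\big|\le\sigma(f)/p$.*

*(ii) For each $\eta\in(0,\omega)$ there is $\gamma_\eta>0$ such that $\sigma(f)+\lambda(f)\ge\gamma_\eta$ whenever $\zeta(f)\notin(\omega-\eta,\,1-\omega+\eta)$.*

*Proof:* See Appendix A.

The next lemma shows that in a good strategy, the other messages rarely predict $Z_i$ well.

**Lemma 2** (Reduction to one transmitter). *Suppose that Assumption 1 holds, and fix a strategy and $\eta\in(0,\omega)$. Let $f_{i,t}$ be the flip function of transmitter $i$ under key $t$. Let $B_i$ be the event that $P(Z_i=1\mid Z_{-i})\notin(\omega-\eta,\,1-\omega+\eta)$. Then*
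$$\sum_i\mathbf E\,\sigma(f_{i,T})\le2\sum_i\mathbf E\,m(f_{i,T})\le\frac Wp,\qquad \sum_iP(B_i)\le\frac{W/p+\Lambda}{\gamma_\eta}.\tag{2}$$

*Proof:* See Appendix B.

For the upper bounds we use *pad strategies*. Given a codebook $k(1),\dots,k(N)\in\{0,1\}^n$, let $T$ be uniform on $\{1,\dots,N\}$, put $K^n=k(T)$, and send $Z_i=Y_i\oplus K_i$.

**Lemma 3** (Random pads). *Suppose that Assumption 1 holds, and fix $u\in[u^*,\frac12]$ and $\kappa\in\{\frac12,\frac32\}$. Let $\delta_i$ be the total variation distance between the law of $(K_i,Z_{-i})$ and the law it would have if $K^n$ were i.i.d. $\mathrm{Bern}(u)$. Every pad strategy satisfies $\Lambda\le\frac2\pi\sum_i\delta_i$, where $\pi=P(X=1)$. Moreover, for some $N$ with*
$$\ln N=n\,[h(p+u(1-2p))-h(p)]+O(\sqrt{n\ln n}),$$
*the averages over a codebook with i.i.d. $\mathrm{Bern}(u)$ entries satisfy*
$$\mathbf E\,W\le\sqrt{2\kappa\,U(u)\,n\ln n}+O(\sqrt n),\qquad \mathbf E\sum_i\delta_i=O(n^{1-\kappa}).$$

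*Proof:* See Appendix C.

We can now state the main bounds.

**Theorem 1** (Lower bound). *Suppose that Assumption 1 holds. Every sequence of strategies with $\Lambda=O(\sqrt{n\ln n})$ satisfies $W\ge(C-o(1))\sqrt{n\ln n}$. Consequently, for each fixed $\rho\in(0,\infty]$,*
$$D_n(\rho)\ge(C-o(1))\sqrt{n\ln n}.$$

*Proof:* See Appendix D.

**Theorem 2** (Stackelberg payoff). *Suppose that Assumption 1 holds.*

*(i) For fixed $\rho<\infty$ and $u\in[u^*,\frac12]$, we have $D_n(\rho)\le\sqrt{U(u)\,n\ln n}+O(\sqrt n)$.*

*(ii) Some strategy makes $Z^n$ exactly independent of each single pair $(X_i,Y_i)$ and has $W\le\sqrt{3Vn\ln n}+O(\sqrt n)$.*

*Hence $D_n(\rho)=\Theta(\sqrt{n\ln n})$ for each fixed $\rho\in(0,\infty]$. Under log-loss, and under Hamming loss with $X$ uniform, each fixed $\rho<\infty$ gives*
$$D_n(\rho)=(1+o(1))\sqrt{V\,n\ln n}.\tag{3}$$

*Proof:* See Appendix E.

**Theorem 3** (Key rate). *Suppose that Assumption 1 holds, and fix $\rho<\infty$. Every sequence of strategies with $W+\rho\Lambda=o(n)$ satisfies*
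$$\liminf_{n\to\infty}\frac{H(T)}n\ge h(\omega)-h(p)>0.$$
*This key rate is attained by strategies with $W+\rho\Lambda=O(\sqrt{n\ln n})$.*

*Proof:* See Appendix F.

Finally we allow a third message symbol. The coordinates of $\hat Y^n$ are then ternary as well, so the shortfall is still $W+\rho\Lambda$.

**Theorem 4** (Ternary messages). *Under Hamming loss, for every prior and every $n$, there is a strategy with ternary messages and a one-bit key such that $\Lambda=0$ and $W\le\ln2$. If $X$ is uniform, the same holds under log-loss.*

*Proof:* See Appendix G.

**Remark 2** (Technical comments).

**(TC1)** The idea of Theorem 1 is that no transmitter sees how many public bits equal one. Lowering $p$ by about $\sqrt{pq\ln n/n}$ imitates a fluctuation of probability about $n^{-1/2}$. Failing on a much likelier event would cost more than $\sqrt{n\ln n}$, so the messages must stay unpredictable over this whole range. Across the range, the source entropy drops by about $\sqrt{Vn\ln n}$ and the message entropy drops by less. The difference must have been withheld in advance.

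**(TC2)** We do not determine the leading constant under Hamming loss with nonuniform $X$, or for $\rho=\infty$. Formula (3) does not extend to all Hamming priors, because $U(u^*)\to0$ as $u^*\to0$ with $p$ fixed.

**(TC3)** A small $W$ means that a short further message would reveal all of $Y^n$. It does not mean that the receiver can already estimate individual public bits.

**Remark 3** (Connection to similar work). Under Assumption 1 and Hamming loss, the shortfalls compare as follows.

| Transmitters | Shortfall |
|---|---|
| One bit each, no key (the game of [1] played $n$ times) | $\Theta(n)$ |
| One bit each, any key (Theorems 1 and 2) | $\Theta(\sqrt{n\ln n})$ |
| One encoder that sees $Y^n$ and sends $n$ bits [8] | at most $\ln(n+1)$ |
| One ternary symbol each, one key bit (Theorem 4) | at most $\ln 2$ |

The resolvability converses of [12] do not give Theorem 1. They bound the size of a codebook whose output is close to a prescribed law. Here the key is unlimited, the encoders are arbitrary, and the law of $Z^n$ is not prescribed.

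## IV. Numerical Results

The table evaluates the formulas above, in nats, for a fixed finite $\rho$. The third column bounds the limit points of $D_n(\rho)/\sqrt{n\ln n}$.

| $(a,b,c,d)$ | Loss | Leading constant | Least key rate |
|---|---|---|---|
| $(0.45,0.05,0.30,0.20)$ | either | $0.476$ | $0.131$ |
| $(0.75,0,0,0.25)$ | log-loss | $0.476$ | $0.131$ |
| $(0.75,0,0,0.25)$ | Hamming | between $0.254$ and $0.427$ | $0.099$ |

All rows have $p=\frac14$. The first two agree although their correlations differ greatly, because (3) depends only on the law of $Y$. The last row uses $u=u^*=\frac14$ and $\omega=\frac38$. The prior $(0.3,0.1,0.2,0.4)$ simulated in [1] has a uniform public bit, so its shortfall is at most $\ln2$ for every $n$.

## V. Conclusion and Future Research

For a biased public bit that helps in estimating the private one, a shared key lowers the cost of privacy for $n$ single-bit transmitters from order $n$ to order $\sqrt{n\ln n}$, and no further. Under Hamming loss, one more message symbol makes the cost bounded.

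The two constants in (TC2) remain open. It would also be interesting to know how large the message alphabet must be for bounded cost under log-loss, and what changes when a transmitter can hear earlier messages.

## Appendix A: Proof of Lemma 1

(i) Since $h(x)\ge\min\{x,1-x\}$, the entropy $H(Y\mid Z)$ is at least the Bayes error of guessing $Y$ from $Z$. Comparing the four deterministic guessing rules shows that this error is $\min\{p,m(f)\}$. It is at least $2p\,m(f)$, because both numbers are at most $\frac12$.

The triangle inequality gives $\sigma(f)\le2u(f)$. Applied to $1-f$, it gives $\sigma(f)\le2(1-u(f))$. Hence $\sigma(f)\le2m(f)$. Finally, by Jensen's inequality,
$$\sigma(f)\ge p\,\big|\mathbf E[f\mid Y=1]-u(f)\big|+q\,\big|\mathbf E[f\mid Y=0]-u(f)\big|.$$
Since $q\ge p$, the last claim follows.

(ii) The flip functions in question form a compact set, on which $\sigma+\lambda$ is continuous and both terms are nonnegative. Suppose that the sum vanishes at $f$. Then $f(X,Y)$ is almost surely a constant $u$, and $\lambda(f)=0$ forces $u\in[u^*,1-u^*]$ by (1). This gives $\zeta(f)=p+u(1-2p)\in[\omega,1-\omega]$, a contradiction. So the minimum is positive. ∎

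## Appendix B: Proof of Lemma 2

Given $T$, the triples $(X_i,Y_i,Z_i)$ are independent. Hence
$$W\ge H(Y^n\mid Z^n,T)=\sum_iH(Y_i\mid Z_i,T),$$
and Lemma 1(i) gives the first part of (2).

The pair $(X_i,Y_i)$ is independent of $(T,Z_{-i})$. Conditionally on $Z_{-i}$, the triple $(X_i,Y_i,Z_i)$ therefore follows the one-user game with the original prior and the flip function
$$\bar f_i=\mathbf E[f_{i,T}\mid Z_{-i}].$$
It follows that $\zeta(\bar f_i)=P(Z_i=1\mid Z_{-i})$ and $\sum_i\mathbf E\lambda(\bar f_i)=\Lambda$. Since $\sigma$ is convex, $\mathbf E\sigma(\bar f_i)\le\mathbf E\sigma(f_{i,T})$. Lemma 1(ii) now gives
$$\gamma_\eta\sum_iP(B_i)\le\sum_i\mathbf E\big[\sigma(\bar f_i)+\lambda(\bar f_i)\big]\le W/p+\Lambda.\qquad∎$$

## Appendix C: Proof of Lemma 3

Let $\tilde K^n$ be i.i.d. $\mathrm{Bern}(u)$, independent of the sources, and let $\tilde Z^n=Y^n\oplus\tilde K^n$.

*Leakage.* The pair $(X_i,Y_i)$ is independent of $(K_i,Z_{-i})$, and together they determine $Z^n$. So the laws of $(X_i,Z^n)$ and $(X_i,\tilde Z^n)$ are within $\delta_i$ in total variation. The second law has zero leakage by (1). Under Hamming loss, coordinate $i$ therefore leaks at most $\delta_i$.

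Under log-loss the second law is a product. The first is then within $2\delta_i$ of the product of its own marginals, which means that $\mathbf E|P(X_i=1\mid Z^n)-\pi|\le2\delta_i$. For $x\in[0,1]$,
$$\mathrm{KL}\big(\mathrm{Bern}(x)\,\|\,\mathrm{Bern}(\pi)\big)\le\frac{(x-\pi)^2}{\pi(1-\pi)}\le\frac{|x-\pi|}{\pi}.$$
Thus $I(X_i;Z^n)\le2\delta_i/\pi$.

*Choice of $N$.* Let $S=\ln[P(\tilde Z^n\mid\tilde K^n)/P(\tilde Z^n)]$. It is a sum of $n$ bounded i.i.d. terms with mean $I_u=h(p+u(1-2p))-h(p)$ and variance $U(u)>0$. The information density $S_i$ of the channel $\tilde K^n\mapsto(\tilde K_i,\tilde Z_{-i})$ differs from $S$ only in its $i$th term. So $S_i\le S+M$ for a constant $M$. Put
$$\tau=nI_u+M+\sqrt{2\kappa U(u)\,n\ln n},\qquad N=\lceil n^4e^\tau\rceil .$$
Bernstein's inequality gives
$$P(S_i>\tau)\le\exp\Big(-\frac{\kappa\ln n}{1+O(\sqrt{\ln n/n})}\Big)=O(n^{-\kappa}).$$

*Total variation.* The soft-covering bound [11] states that
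$$\mathbf E\,\delta_i\le P(S_i>\tau)+\tfrac12\sqrt{e^\tau/N}.$$
We recall its proof. For an output $o$ with target probability $P(o)$, split $P(o\mid k)$ according to whether it is at most $e^\tau P(o)$. The small part has second moment at most $e^\tau P(o)^2$. Its average over $N$ independent codewords thus has mean absolute deviation at most $P(o)\sqrt{e^\tau/N}$. The average of the large part has mean absolute deviation at most twice its mean. Summing over $o$ and halving proves the bound.

With our choice of $N$, this gives $\mathbf E\sum_i\delta_i=O(n^{1-\kappa})$.

*Withheld information.* Since $(T,Z^n)$ determines $Y^n$,
$$W\le H(T\mid Z^n)=\mathbf E\ln\frac{\sum_jP(Z^n\mid k(j))}{P(Z^n\mid k(T))}.$$
Average over the codebook, applying Jensen's inequality to the codewords other than $k(T)$. This yields
$$\mathbf E\,W\le\mathbf E\ln(1+Ne^{-S})\le\ln2+\mathbf E(\ln N-S)^+\le\ln2+(\ln N-nI_u)+\sqrt{nU(u)},$$
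which is the stated bound. ∎

## Appendix D: Proof of Theorem 1

We may discard every $n$ for which $W>C\sqrt{n\ln n}$. So assume that both $W$ and $\Lambda$ are $O(\sqrt{n\ln n})$. Fix $\theta\in(0,1)$ and $\eta\in(0,\omega)$, and put
$$s_0=p-\theta\sqrt{pq\ln n/n}.$$
Take $n$ large enough that $s_0\ge p/2$. All estimates below are uniform in $s\in[s_0,p]$.

**Step 1: changing the bias.** Let $P_s$ be the law under which the $Y_i$ are i.i.d. $\mathrm{Bern}(s)$, while the law of $X_i$ given $Y_i$, the key and the encoders are unchanged. It has the same null sets as the true law $P_p$. Let $Q_s$ be the law of $Z^n$ under $P_s$, and let $Q=Q_p$. Define
$$G(s)=H_s(Z^n\mid Y^n),\qquad \Phi(s)=-\mathbf E_s\ln Q(Z^n),\qquad F(s)=nh(s)+G(s)-\Phi(s).$$
Then $F(s)=H_s(Y^n\mid Z^n)-\mathrm{KL}(Q_s\|Q)$. By data processing,
$$\mathrm{KL}(Q_s\|Q)\le n\,\frac{(p-s)^2}{pq}\le\ln n.$$
Hence $F(p)=W$ and $F(s_0)\ge-\ln n$, so
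$$W\ge\int_{s_0}^pF'(s)\,ds-\ln n.\tag{4}$$

The channel from $Y^n$ to $Z^n$ does not depend on $s$. Both $G$ and $\Phi$ therefore have the form $\mathbf E_s\,g(Y^n)$ for a fixed function $g$. We differentiate them by the Margulis–Russo identity, which follows from the product rule:
$$\frac{d}{ds}\mathbf E_s\,g=\sum_i\big(\mathbf E_s[g\mid Y_i=1]-\mathbf E_s[g\mid Y_i=0]\big).\tag{5}$$

**Step 2: the derivative of $G$.** Here
$$g(y)=H(Z_{-i}\mid Y^n=y)+H(Z_i\mid Z_{-i},Y^n=y).$$
Given $Y^n=y$, the law of $(T,Z_{-i})$ does not depend on $y_i$. So the first term cancels in the $i$th summand of (5).

Put $\varphi_{i,t}(j)=\mathbf E[f_{i,t}(X,Y)\mid Y=j]$. The second term is the average over $Z_{-i}$ of
$$h\big(\mathbf E[\varphi_{i,T}(y_i)\mid Z_{-i},\,Y_{-i}=y_{-i}]\big).$$
We use $|h(x)-h(x')|\le h(|x-x'|)\le2\sqrt{|x-x'|}$, Jensen's inequality, and the independence of $T$ and $Y^n$. The $i$th summand of (5) is then at most
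$$2\sqrt{\mathbf E|\varphi_{i,T}(1)-\varphi_{i,T}(0)|}\le2\sqrt{\mathbf E\,\sigma(f_{i,T})/p}$$
in absolute value, where the inequality is Lemma 1(i). By Cauchy–Schwarz and (2),
$$|G'(s)|\le\frac2p\sqrt{nW}=o(n).\tag{6}$$

**Step 3: the derivative of $\Phi$.** Let $A_i=-\ln Q(Z_i\mid Z_{-i})\ge0$. We have $-\ln Q(Z^n)=A_i-\ln Q(Z_{-i})$, and $Z_{-i}$ is independent of $Y_i$ under $P_s$. By (5),
$$\Phi'(s)=\sum_i\big(\mathbf E_s[A_i\mid Y_i=1]-\mathbf E_s[A_i\mid Y_i=0]\big).$$
The event $B_i$ of Lemma 2 is defined through $Q$ and depends only on $Z_{-i}$. For each value of $Z_{-i}$ outside $B_i$, the two possible values of $A_i$ differ by at most
$$M_\eta\triangleq\ln\frac{1-\omega+\eta}{\omega-\eta}.$$
On $B_i$ we drop the subtracted term and use $P_s(Y_i=1)=s$. With $J$ an independent uniform index in $\{1,\dots,n\}$, we obtain
$$\Phi'(s)\le nM_\eta+\frac ns\,\mathbf E_s\big[A_J\mathbf 1_{B_J}\big].\tag{7}$$

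**Step 4: the last term in (7) is negligible.** All norms in this step are taken under $P_p$. By (2),
$$P_p(B_J)=O(\sqrt{\ln n/n}).$$
Since $Z_i$ is binary, $P_p(A_J>x)\le2e^{-x}$. So each moment of $A_J$ is bounded independently of $n$.

Let $\xi=dP_s/dP_p$. For fixed $\alpha>1$, a Taylor expansion gives
$$\mathbf E_p\,\xi^\alpha=\Big(1+\frac{\alpha(\alpha-1)(p-s)^2}{2pq}+O\big((p-s)^3\big)\Big)^n=O\big(n^{\alpha(\alpha-1)\theta^2/2}\big).$$
Taking $\alpha=1/\theta$ gives $\|\xi\|_{1/\theta}=O(n^{\theta(1-\theta)/2})$.

Put $\varepsilon=(1-\theta)^2/2$. Hölder's inequality with exponents $1/\theta$, $1/\varepsilon$ and $1/(1-\theta-\varepsilon)$ yields
$$\mathbf E_s\big[A_J\mathbf 1_{B_J}\big]\le\|\xi\|_{1/\theta}\,\|A_J\|_{1/\varepsilon}\,P_p(B_J)^{1-\theta-\varepsilon}=O\big(n^{-\varepsilon/2}\ln n\big)=o(1).\tag{8}$$
Here we used $\theta(1-\theta)-(1-\theta-\varepsilon)=-\varepsilon$.

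**Step 5: conclusion.** For $s\le p$ we have $h'(s)\ge\ln(q/p)$. By (6)–(8),
$$F'(s)\ge n\Big(\ln\frac qp-M_\eta-o(1)\Big).$$
Substituting into (4),
$$\liminf_n\frac W{\sqrt{n\ln n}}\ge\theta\sqrt{pq}\,\Big(\ln\frac qp-M_\eta\Big).$$
Letting $\theta\to1$ and $\eta\to0$ proves the first claim.

For the second claim, consider those $n$ with $D_n(\rho)\le C\sqrt{n\ln n}$. Their optimal strategies have $\Lambda=O(\sqrt{n\ln n})$, so the first claim applies, and $D_n(\rho)\ge W$. ∎

## Appendix E: Proof of Theorem 2

(i) Apply Lemma 3 with $\kappa=\frac12$. The codebook average of $W+\rho\Lambda$ is at most $\sqrt{U(u)n\ln n}+O(\sqrt n)$, and some codebook does no worse.

(ii) Apply Lemma 3 with $u=\frac12$ and $\kappa=\frac32$. Choose a codebook with
$$W+2n\sum_i\delta_i\le\sqrt{3Vn\ln n}+O(\sqrt n).\tag{9}$$
We cancel its remaining leakage by adding rarely used key values.

For $v\in\{0,1\}^{n-1}$, write $\mu_i(k,v)=P(K_i=k,Z_{-i}=v)$. Let $k_{i,v}$ minimize $\mu_i(\cdot,v)$, and put
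$$w_{i,v}=|\mu_i(0,v)-\mu_i(1,v)|,\qquad w=\sum_{i,v}w_{i,v}.$$
Since $\mu_i$ is within $\delta_i$ of the uniform law, $w\le2\sum_i\delta_i$.

With probability $1/(1+w)$, the new key tells the transmitters to run the pad strategy. With probability $w_{i,v}/(1+w)$, it selects mode $(i,v)$. In that mode, transmitter $i$ sends $Y_i\oplus k_{i,v}$ and the others send the fixed bits $v$.

Fix $i$ and condition on $(X_i,Y_i)=(x,y)$. In a mode $(j,v')$ with $j\ne i$, the law of $Z^n$ does not depend on $(x,y)$. The remaining key values contribute to the event $\{Z_i=z,\ Z_{-i}=v\}$ the probability
$$\frac{\mu_i(z\oplus y,v)+w_{i,v}\mathbf 1\{z\oplus y=k_{i,v}\}}{1+w}=\frac{\max_k\mu_i(k,v)}{1+w}.$$
This does not depend on $(x,y)$ either. So $Z^n$ is independent of $(X_i,Y_i)$.

Revealing whether the pad strategy was used lowers a conditional entropy by at most $\ln2$. The new strategy therefore withholds at most $\ln2+W+wnh(p)$. Since $h(p)\le1$, the bound in (ii) follows from (9).

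The remaining claims follow from Theorem 1 and from (i) with $u=\frac12$. In both cases covered by (3), equation (1) gives $u^*=\frac12$, so $C=\sqrt V$. ∎

## Appendix F: Proof of Theorem 3

The messages are independent given $T$, and $H(Z^n)\ge\sum_iH(Z_i\mid Z_{-i})$. Hence
$$H(T)\ge I(T;Z^n)\ge\sum_iH(Z_i\mid Z_{-i})-\sum_iH(Z_i\mid T).$$
Fix $\eta\in(0,\omega)$. By the definition of $B_i$ and by (2),
$$\sum_iH(Z_i\mid Z_{-i})\ge h(\omega-\eta)\sum_i\big(1-P(B_i)\big)=n\,h(\omega-\eta)-o(n).$$
Also,
$$H(Z_i\mid T)\le H(Y_i)+H(Z_i\oplus Y_i\mid T)=h(p)+\mathbf E\,h\big(m(f_{i,T})\big).$$
By concavity of $h$ and by (2), $\sum_i\mathbf E\,h(m(f_{i,T}))=o(n)$. Letting $\eta\to0$ gives the lower bound.

For attainment, use the codebook of Appendix E(i) with $u=u^*$. By Lemma 3, its key has entropy $\ln N=n[h(\omega)-h(p)]+o(n)$. ∎

## Appendix G: Proof of Theorem 4

Our labeling gives $b+d\le a+c$ and $c+d\le a+b$. Adding these shows that $d\le a$. Put $g=\min\{b,c\}$. Then $0\le g\le c$ and $0\le p-g\le a$. Indeed, the last inequality reads $d\le a$ if $g=b$, and $p\le a+c$ if $g=c$.

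Let $T$ be a uniform bit, and let the message alphabet be $\{0,1,*\}$. A transmitter with $Y_i=1$ sends $T$. A transmitter with $Y_i=0$ sends the decoy $1-T$ with probability $g/c$ if $X_i=1$, and with probability $(p-g)/a$ if $X_i=0$. Otherwise it sends $*$. A ratio with zero denominator concerns a null event and can be ignored.

Since $Y_i=\mathbf 1\{Z_i=T\}$ for every $i$, we have $W\le H(T)=\ln2$.

A decoy is sent with total probability $p$. So each message has the law $(p,p,1-2p)$ under either value of $T$. It follows that $Z_{-i}$ is independent of $(T,X_i,Z_i)$, and hence $R(X_i\mid Z^n)=R(X_i\mid Z_i)$.

For $z\in\{0,1\}$,
$$P(X_i=1,Z_i=z)=\frac{d+g}2\le\frac p2=\frac12P(Z_i=z).$$
For the third symbol,
$$P(X_i=1,Z_i=*)=c-g\le\frac12-p=\frac12P(Z_i=*).$$
This inequality reads $p\le\frac12$ if $g=c$, and $c+d\le\frac12$ if $g=b$.

Thus guessing $X_i=0$ is optimal after every message, and the Hamming leakage is zero. If $\pi=\frac12$, the two sides of the three inequalities have equal sums, so all three are equalities. Then $X_i$ is independent of $Z^n$, and the log-loss leakage is zero too. ∎
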